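\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{\bf Two-sided bounds with optimal constants for the $l_2$ sensitivity of linear observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $l_2$ sensitivity $\Delta$ of a Luenberger observer when the difference between adjacent signals decays geometrically. For every convergent observer we prove that $\frac{2\sqrt2}{\pi}\Gamma\le\Delta\le\frac43\Gamma$, where $\Gamma$ is obtained from one Lyapunov equation and one $H_\infty$ norm. The lower constant is the best one valid for all decay rates. We characterise the best upper constant for each rate, and show that $4/3$ cannot be replaced by $1.32$. For positive observers, $\Delta=\Gamma$ when there is a single output, and a convex programme gives $\Delta$ to any accuracy when the gain is nonnegative. Computing $\Delta$ to high accuracy for general positive observers is NP-hard.
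\end{abstract}

\section{Introduction}
State estimates for road networks or epidemics are computed from measurements to which individuals contribute, and publishing the estimates can reveal those contributions. \emph{Differential privacy} \cite{Dwork} limits this risk by adding noise. For the Gaussian mechanism, the standard deviation of the noise is proportional to the value used for the $l_2$ sensitivity of the estimator. Any slack in a sensitivity bound is therefore paid for in the accuracy of the published signal.

Le Ny and Pappas \cite{LP} developed the Gaussian mechanism for dynamical systems and related the sensitivity to the $H_\infty$ norm. Le Ny \cite{LeNy} considered signals whose difference decays geometrically, and bounded the sensitivity of observers that contract in a suitable norm. McGlinchey and Mason took up the question for positive observers, treating the $l_1$ sensitivity in \cite{MM17,MM20} and the $l_2$ sensitivity in \cite{MM18}; see also \cite{Thesis}. The main result of \cite{MM18} concerns an observer $\mathcal L$ with gain $L$ for a pair $(A,C)$, and differences of initial size $K$ and decay rate $\alpha$. It states that if $N=\|A-LC\|<1$, then
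\begin{equation}\label{eq:old}
\Delta(\mathcal L)^2\le\frac{K^2}{1-\alpha^2}\,\frac{1+N\alpha}{1-N\alpha}\,\frac{\|L\|^2}{1-N^2}.
\end{equation}
Some observers attain this bound. However, its hypothesis excludes many convergent observers. Even when the hypothesis holds, \eqref{eq:old}, its versions in weighted norms and the $H_\infty$ bound can all be too large by an arbitrary factor (Example \ref{ex:loose}).

In this paper we determine the sensitivity of every convergent Luenberger observer to within a factor smaller than $1.49$, by a formula whose matrices have the size of the observer itself. We also identify the optimal constants in this estimate. A consequence is an upper bound that is never larger than \eqref{eq:old} and never more than $1.49$ times the true value. It is exact for all positive observers with a single output.

The formula comes from testing the observer on damped sinusoids. This is in the spirit of the reproducing kernel thesis for Hardy spaces \cite{PTW}, although we use no result from that theory. Observability Gramians were used in \cite{Event} to compute the sensitivity for a different, event-level adjacency. In the literature on matrix mechanisms it is known that the sensitivity is bounded by an absolute sum of Gram matrix entries, that this bound is exact for nonnegative Gram matrices, and that the problem is NP-hard for unstructured matrices \cite{CC,Pil}. We indicate below where these ideas, and standard semidefinite relaxations \cite{KK,Nes}, are used.

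\subsection{Outline of paper}
Section \ref{sec:dp} fixes notation and writes the sensitivity as the maximum of a quadratic form. Section \ref{sec:sens} contains the two-sided bound, a comparison with earlier bounds, and the proof that the constants are optimal. Section \ref{sec:pos} treats exact computation and design for positive observers.

\section{Differential Privacy and Linear Filters}\label{sec:dp}
We write $\|\cdot\|$ for the Euclidean norm of a vector, the spectral norm of a matrix and the $l_2$ norm of a sequence, and $\|\cdot\|_F$ for the Frobenius norm. The transpose, conjugate transpose and spectral radius of $X$ are $X^T$, $X^*$ and $\rho(X)$. The relation $X\ge0$ is entrywise, while $X\succeq0$ means that $X$ is positive semidefinite.

Fix $K>0$ and $0<\alpha<1$. As in \cite{LeNy,MM18}, two sequences in $\mathbb R^p$ are \emph{adjacent}, $y\sim y'$, if for some $k_0\ge0$
\begin{equation}\label{eq:adj}
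y(k)=y'(k)\quad(k<k_0),\qquad \|y(k)-y'(k)\|\le K\alpha^{k-k_0}\quad(k\ge k_0).
\end{equation}
A randomised map $y\mapsto Z_y$ is $(\epsilon,\delta)$-differentially private if $\mathbb P(Z_y\in S)\le e^\epsilon\,\mathbb P(Z_{y'}\in S)+\delta$ for all measurable $S$ and all $y\sim y'$.

\begin{definition}
The $l_2$ sensitivity of a system $G$ is $\Delta(G)=\sup_{y\sim y'}\|Gy-Gy'\|$.
\end{definition}

Let $\epsilon>0$ and $0<\delta\le1/2$, and let $t$ be the upper $\delta$-quantile of the standard normal law. Adding white Gaussian noise of standard deviation at least $\Delta(G)(t+\sqrt{t^2+2\epsilon})/(2\epsilon)$ to $Gy$ gives $(\epsilon,\delta)$-differential privacy \cite{LP}.

By a \emph{filter} we mean a map $(Gu)(k)=\sum_{j\ge0}G_{k-j}u(j)$, where $G_k\in\mathbb R^{q\times p}$, $G_k=0$ for $k<0$, and $\|G\|_2^2:=\sum_k\|G_k\|^2<\infty$. The triangle inequality gives $\|Gu\|\le\|G\|_2\sum_j\|u(j)\|$. By linearity and time invariance,
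\[
\Delta(G)=\max_{u\in\mathcal U}\|Gu\|,\qquad
\mathcal U=\{u\mid u(k)\in\mathbb R^p,\ \|u(k)\|\le K\alpha^k\text{ for }k\ge0\}.
\]
The maximum is attained because $\mathcal U$ is compact in $l_1$. We shall compare it with the largest response to a complex damped sinusoid.

\begin{definition}
For $\theta\in\mathbb R$ and $v\in\mathbb C^p$, let $e_{\theta,v}(k)=K\alpha^ke^{\ii k\theta}v$. We set
\[
\Gamma(G)=\max_{\theta,\ \|v\|=1}\|Ge_{\theta,v}\|.
\]
\end{definition}

Both $\Delta$ and $\Gamma$ are norms on filters, and both are at most $K\|G\|_2/(1-\alpha)$. Hence
\begin{equation}\label{eq:lip}
|\Delta(G)-\Delta(F)|,\ |\Gamma(G)-\Gamma(F)|\ \le\ \frac{K}{1-\alpha}\|G-F\|_2 .
\end{equation}
Neither is changed by delaying $G$ or by adding zero rows or columns to it.

For $d\in\mathbb Z$ and $\theta\in\mathbb R$, put
\[
R_d=\sum_kG_k^TG_{k+d},\qquad \Phi(\theta)=\sum_{d\in\mathbb Z}\alpha^{|d|}e^{-\ii d\theta}R_d .
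\]
Then $R_{-d}=R_d^T$ and $\|R_d\|\le\|G\|_2^2$. For real or complex $u\in l_1$, expanding the square gives
\begin{equation}\label{eq:form}
\|Gu\|^2=\sum_{j,k\ge0}u(j)^*R_{j-k}u(k).
\end{equation}
Since $\sum_{j-k=d}\alpha^{j+k}=\alpha^{|d|}/(1-\alpha^2)$, it follows that
\begin{equation}\label{eq:phi}
\|Ge_{\theta,v}\|^2=\frac{K^2}{1-\alpha^2}\,v^*\Phi(\theta)v,\qquad
\Gamma(G)^2=\frac{K^2}{1-\alpha^2}\max_\theta\|\Phi(\theta)\|.
\end{equation}
In particular $\Phi(\theta)\succeq0$. We have left out the case $\alpha=0$ because there $\Delta=\Gamma=K\|R_0\|^{1/2}$.

\section{Sensitivity for convergent Luenberger observers}\label{sec:sens}
Let $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{p\times n}$. For the system $x(k+1)=Ax(k)$, $y(k)=Cx(k)$, the Luenberger observer $\mathcal L$ with gain $L\in\mathbb R^{n\times p}$ is
\begin{equation}\label{eq:obs}
z(k+1)=Mz(k)+Ly(k),\qquad M=A-LC,
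\end{equation}
where $z(0)$ does not depend on $y$. The observer is \emph{convergent} if $\rho(M)<1$. Following \cite{MM18}, we call it \emph{positive} if it is convergent and $A$, $C$, $M$ and $LC$ are nonnegative. Up to a delay, $z-z'$ is obtained from $y-y'$ by the filter $G_k=M^kL$, and we identify $\mathcal L$ with this filter.

\subsection{Bounding the sensitivity from both sides}
We first define the constant in the upper bound. For $m\ge1$, let $\Sigma=(\alpha^{|j-k|})_{0\le j,k<m}$. This is the covariance matrix of a first order autoregression, so it is positive definite with the usual tridiagonal inverse. For $f\in(0,\infty)^m$ put
\begin{equation}\label{eq:ES}
\mathcal E(f)=f^T\Sigma^{-1}f=f_0^2+\sum_{k=1}^{m-1}\frac{(f_k-\alpha f_{k-1})^2}{1-\alpha^2},\qquad
\mathcal S(f)=\sum_{k=0}^{m-1}\frac{\alpha^{2k}}{f_k^2},
\end{equation}
and define $c_\alpha>0$ by
\begin{equation}\label{eq:c}
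c_\alpha^2=(1-\alpha^2)\,\sup_{m\ge1}\ \inf_{f\in(0,\infty)^m}\mathcal E(f)\mathcal S(f).
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that $\rho(M)<1$. Let $P$ be the solution of $P=M^TPM+I$, and let $W=\alpha^2I+(1-\alpha^2)P$. Then
\begin{equation}\label{eq:gamma}
\Gamma(\mathcal L)=\frac{K}{\sqrt{1-\alpha^2}}\ \max_{|\zeta|=1}\big\|W^{1/2}(\zeta I-\alpha M)^{-1}L\big\|,
\end{equation}
and the sensitivity for the adjacency relation \eqref{eq:adj} satisfies
\begin{equation}\label{eq:main}
\frac{2\sqrt2}{\pi}\,\Gamma(\mathcal L)\ \le\ \Delta(\mathcal L)\ \le\ c_\alpha\Gamma(\mathcal L)\ \le\ \frac43\,\Gamma(\mathcal L).
\end{equation}
The inequalities \eqref{eq:main} also hold with any filter $G$ in place of $\mathcal L$.
\end{theorem}

\textbf{Proof:} \emph{The formula.} As $P=\sum_k(M^T)^kM^k$, we have $R_d=L^TPM^dL$ for $d\ge0$. With $Z=\alpha e^{-\ii\theta}M$, summing the geometric series gives
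\begin{align*}
\Phi(\theta)&=L^T\big[P(I-Z)^{-1}+(I-Z^*)^{-1}P-P\big]L\\
&=L^T(I-Z^*)^{-1}(P-Z^*PZ)(I-Z)^{-1}L .
\end{align*}
Here $P-Z^*PZ=P-\alpha^2(P-I)=W$, so \eqref{eq:gamma} follows from \eqref{eq:phi} with $\zeta=e^{\ii\theta}$.

\emph{The upper bound.} Let $G$ be any filter, and let $u\in\mathcal U$ vanish for $k\ge m$. Take $f\in(0,\infty)^m$ and write $u(k)=f_kw_k$. The matrix $H$ with entries $H_{jk}=w_j^TR_{j-k}w_k$ is the Gram matrix of the responses to the impulses $w_k$ at times $k$, so $H\succeq0$. The Cauchy--Schwarz inequality gives $ff^T\preceq\mathcal E(f)\Sigma$. Therefore
\[
\|Gu\|^2=f^THf\le\mathcal E(f)\tr(\Sigma H).
\]
Put $\hat w(\theta)=\sum_kw_ke^{-\ii k\theta}$. Integrating term by term, and then using \eqref{eq:phi} and Parseval's identity, we get
\begin{align*}
\tr(\Sigma H)=\sum_{j,k}\alpha^{|j-k|}w_j^TR_{j-k}w_k
&=\frac1{2\pi}\int_0^{2\pi}\hat w(\theta)^*\Phi(\theta)\hat w(\theta)\,d\theta\\
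&\le\frac{1-\alpha^2}{K^2}\,\Gamma^2\sum_k\|w_k\|^2\ \le\ (1-\alpha^2)\,\Gamma^2\mathcal S(f).
\end{align*}
Taking the infimum over $f$ gives $\|Gu\|\le c_\alpha\Gamma$. Finitely supported sequences are $l_1$-dense in $\mathcal U$, so $\Delta\le c_\alpha\Gamma$. The inequality $c_\alpha<4/3$ is proved in Lemma \ref{lem:c} below.

\emph{The lower bound.} We round the best complex sinusoid to a real signal with a random phase, in the manner of hyperplane rounding \cite{GW,Nes}. Let $(\theta,v)$ attain $\Gamma$, so that $v$ is a unit eigenvector for the largest eigenvalue of $\Phi(\theta)$. Define
\[
\psi(\omega)=\frac{\re(e^{\ii\omega}v)}{\|\re(e^{\ii\omega}v)\|},\qquad
b=\frac1{2\pi}\int_0^{2\pi}\psi(\omega)e^{-\ii\omega}\,d\omega,
\]
with $\psi=0$ where the denominator vanishes. For each $\omega$, the signal $u_\omega(k)=K\alpha^k\psi(k\theta+\omega)$ belongs to $\mathcal U$. The Fourier coefficients of orders $1$ and $-1$ of the $l_2$-valued function $\omega\mapsto Gu_\omega$ are $Ge_{\theta,b}$ and its complex conjugate. By Bessel's inequality, \eqref{eq:phi} and the relation $\Phi(\theta)\succeq\|\Phi(\theta)\|vv^*$,
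\[
\Delta^2\ge\frac1{2\pi}\int_0^{2\pi}\|Gu_\omega\|^2\,d\omega\ge2\|Ge_{\theta,b}\|^2\ge2\,\Gamma^2|v^*b|^2 .
\]
Write $v_a=|v_a|e^{\ii\omega_a}$ for $1\le a\le p$. As $\sum_a|v_a|^2=1$, concavity of the square root gives
\[
\|\re(e^{\ii\omega}v)\|=\Big(\sum_a|v_a|^2\cos^2(\omega+\omega_a)\Big)^{1/2}\ge\sum_a|v_a|^2\,|\cos(\omega+\omega_a)|.
\]
The mean over $\omega$ of the left side is $\re(v^*b)$, and that of the right side is $2/\pi$. Hence $\Delta^2\ge8\Gamma^2/\pi^2$. \eop

\begin{lemma}\label{lem:c}
For $0<\alpha<1$ we have $c_\alpha<4/3$ and $c_\alpha\le1+\alpha/(1+\sqrt\alpha)$.
\end{lemma}

\textbf{Proof:} For $f_k=\alpha^{k/2}$, \eqref{eq:ES} gives $(1-\alpha^2)\mathcal E(f)\le(1-\alpha^{3/2})^2/(1-\alpha)$ and $\mathcal S(f)\le1/(1-\alpha)$. So $c_\alpha\le(1-\alpha^{3/2})/(1-\alpha)$, which is the second claim.

For the first claim we sample a function of continuous time. Give the Sobolev space $H^1(0,\infty)$ the inner product
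\[
\langle\varphi,\chi\rangle=\frac12\Big(\varphi(0)\chi(0)+\int_0^\infty(\varphi'\chi'+\varphi\chi)\,dt\Big).
\]
Integration by parts shows that $\chi_s(t)=e^{-|s-t|}$ satisfies $\langle\varphi,\chi_s\rangle=\varphi(s)$ for all $\varphi$ and all $s\ge0$. Write $\alpha=e^{-h}$ and let $\tau\ge0$. Then $\Sigma$ is the Gram matrix of the functions $\chi_{\tau+kh}$, $0\le k<m$. If $f_k=\varphi(\tau+kh)$, then $\mathcal E(f)$ is the squared norm of the projection of $\varphi$ onto their span. Thus $\mathcal E(f)\le\langle\varphi,\varphi\rangle$.

We choose
\begin{equation}\label{eq:varphi}
\varphi(t)=e^{-t/2}\big(1-\tfrac37e^{-2t}\big),\qquad\text{so that}\qquad
\varphi-\varphi''=\tfrac34e^{-t/2}\big(1+3e^{-2t}\big).
\end{equation}
Since $\varphi'(0)=\varphi(0)$, for every $\chi$ we have
\begin{equation}\label{eq:parts}
\langle\varphi,\chi\rangle=\frac12\int_0^\infty(\varphi-\varphi'')\chi\,dt .
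\end{equation}
The substitution $s=e^{-t}$ gives $\langle\varphi,\varphi\rangle=\frac38\int_0^1(1+3s^2)(1-\frac37s^2)\,ds=\frac35$, and
\[
\mathcal I:=\int_0^\infty\frac{e^{-2t}}{\varphi(t)^2}\,dt=\int_0^1\frac{ds}{(1-\frac37s^2)^2}
=\sum_{j\ge0}\frac{j+1}{2j+1}\Big(\frac37\Big)^j\le1+\frac27+\frac35\cdot\frac9{28}=\frac{207}{140}.
\]
Next,
\[
\int_0^he^{-2\tau}\sum_{k\ge0}\frac{\alpha^{2k}}{\varphi(\tau+kh)^2}\,d\tau=\mathcal I,\qquad
\int_0^he^{-2\tau}\,d\tau=\frac{1-\alpha^2}2 .
\]
So for some $\tau\in[0,h]$ the samples satisfy $\mathcal S(f)\le2\mathcal I/(1-\alpha^2)$ for every $m$. It follows that $c_\alpha^2\le\frac65\mathcal I\le\frac{621}{350}<\frac{16}9$. \eop

\subsection{Comparison with earlier bounds}
When \eqref{eq:old} is nearly attained, it can be smaller than $\frac43\Gamma$. To cover such cases, we combine Theorem \ref{thm:main} with a block form of the absolute sum bound for matrix mechanisms \cite{Pil}. Put
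\[
\overline\Gamma^{\,2}=\frac{K^2}{1-\alpha^2}\sum_{d\in\mathbb Z}\alpha^{|d|}\|R_d\|,\qquad
U=\min\big\{\tfrac43\Gamma,\ \overline\Gamma\big\}.
\]

\begin{proposition}\label{prop:U}
If $\rho(M)<1$, then $\Delta(\mathcal L)\le U\le\frac{\sqrt2\,\pi}3\Delta(\mathcal L)\le1.49\,\Delta(\mathcal L)$. Moreover, if $\|M^kL\|\le\ell N^k$ for all $k\ge0$, where $0\le N<1$, then
\begin{equation}\label{eq:contr}
U^2\le\frac{K^2}{1-\alpha^2}\,\frac{1+N\alpha}{1-N\alpha}\,\frac{\ell^2}{1-N^2}.
\end{equation}
\end{proposition}

\textbf{Proof:} Bounding each term of \eqref{eq:form} by $K^2\alpha^{j+k}\|R_{j-k}\|$ gives $\Delta\le\overline\Gamma$. The first claim now follows from \eqref{eq:main}. For the second, use $\|R_d\|\le\ell^2N^{|d|}/(1-N^2)$ and $\sum_d(N\alpha)^{|d|}=(1+N\alpha)/(1-N\alpha)$. \eop

With $\ell=\|L\|$ and $N=\|M\|$, the right side of \eqref{eq:contr} is that of \eqref{eq:old}. Contraction in a fixed weighted norm, as in \cite{LeNy}, supplies other pairs $(\ell,N)$. The next example shows that no choice of pair gives a constant factor.

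\begin{example}\label{ex:loose}
For $0<r<1$, let $M=\diag(r,0)$, $L=(\sqrt{1-r^2},\,1)^T$, $C=(1\ \ 1)$ and $A=M+LC$. The observer is positive and $\|M\|<1$. We have $R_0=2$ and $R_d=r^{|d|}$ for $d\ne0$. The input $u(k)=K\alpha^k$ attains $\overline\Gamma$, so
\[
\Delta^2=U^2=\frac{2K^2}{(1-\alpha^2)(1-r\alpha)},
\]
which stays bounded as $r\to1$. Every admissible pair has $\ell\ge1$ and $N\ge r$, so the right side of \eqref{eq:contr} is at least $K^2/(1-r^2)$. The bound $\Delta^2\le K^2\|\mathcal L\|_{H_\infty}^2/(1-\alpha^2)$ also diverges, since $\|\mathcal L\|_{H_\infty}^2\ge(1+r)/(1-r)$.
\end{example}

Nor does $\overline\Gamma$ alone give a constant factor. Consider the filter that adds $p$ inputs after delays $2,4,\dots,2^p$. Here $\Phi(\theta)$ has trace $p$, while $\|R_d\|=1$ for $p^2-p+1$ values of $d$. Thus $\overline\Gamma^{\,2}\ge(p-1)\Gamma^2\ge\frac9{16}(p-1)\Delta^2$ when $\alpha$ is close to $1$.

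\subsection{Tightness of the bounds}
We now show that the constants $2\sqrt2/\pi$ and $c_\alpha$ are optimal, even among positive observers. The following lemma lets us build the examples as filters.

\begin{lemma}\label{lem:real}
Let $F$ be a $q\times p$ filter with $F_k=0$ for $k\ge m$, and let $0<\eta\le1$. There is a positive observer $\mathcal L$, with $C$ of full row rank, for which $|\Delta(\mathcal L)-\Delta(F)|$ and $|\Gamma(\mathcal L)-\Gamma(F)|$ are at most $\eta K/(1-\alpha)$ times a fixed polynomial in $m,p,q,\|F\|_2$. If all $F_k\ge0$, we may take $L\ge0$.
\end{lemma}

\textbf{Proof:} Suppose first that all $F_k\ge0$. Take states $\xi_0,\dots,\xi_{m-1}\in\mathbb R^p$ and $\xi_m\in\mathbb R^q$, with
\[
\xi_0(k+1)=\eta y(k),\qquad \xi_j(k+1)=\xi_{j-1}(k)\ \ (0<j<m),\qquad
\xi_m(k+1)=\eta^{-1}\sum_{j<m}F_j\xi_j(k).
\]
This has the form \eqref{eq:obs}, with $L\ge0$ and with $M\ge0$ nilpotent. Set $C=(I_p\ \ 0)$ and $A=M+LC$. The map from $y$ to $\xi_m$ is a delayed copy of $F$. The map to the other states is a filter with $\|\cdot\|_2=\eta\sqrt m$. The claim follows from \eqref{eq:lip}.

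In general, split $F_k=F_k^+-F_k^-$ into its positive and negative parts. Apply the construction to the filter $(F^+\ \ F^-)$, obtaining matrices $M$ and $L'$. With $\mathbf 1$ the vector of $p$ ones, put
\[
E=\begin{pmatrix}I_p&\eta\mathbf 1\\-I_p&\eta\mathbf 1\end{pmatrix},\qquad
C_0=\begin{pmatrix}\eta I_p&0\\ \mathbf 1^T&1\end{pmatrix},\qquad L=L'E,\qquad C=(C_0\ \ 0).
\]
The matrix $C_0$ is invertible and $EC_0\ge0$. So $LC\ge0$ and $A=M+LC\ge0$. The map to $\xi_m$ is now a delayed copy of the filter $(F\ \ \ \eta(F^++F^-)\mathbf 1)$, and the map to the other states has $\|\cdot\|_2\le2\eta\sqrt{mp}$. Again \eqref{eq:lip} applies. \eop

\begin{proposition}\label{prop:tight}
Let $\mathcal L$ range over positive observers of all dimensions with $L\ne0$.
\begin{enumerate}
\item[(i)] For each $\alpha$, the supremum of $\Delta(\mathcal L)/\Gamma(\mathcal L)$ is $c_\alpha$. This remains true if we require $L\ge0$.
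\item[(ii)] $\liminf_{\alpha\to1}c_\alpha>1.32$.
\item[(iii)] The infimum of $\Delta(\mathcal L)/\Gamma(\mathcal L)$ over $\mathcal L$ and $\alpha$ is $2\sqrt2/\pi$.
\end{enumerate}
\end{proposition}

\textbf{Proof:} (i) Given $g\in(0,\infty)^m$, let $D=\diag(g)$. Consider the nonnegative filter with $m$ input channels and one output given by
\[
(Fu)(k)=\sum_{a=0}^{m-1}g_a\,u_a(k-m+1+a).
\]
For this filter $\Phi(\theta)_{ab}=g_ag_b\alpha^{|a-b|}e^{-\ii(a-b)\theta}$, so $\Phi(\theta)$ is unitarily similar to $D\Sigma D$. The input that places $K\alpha^k$ in channel $k$ at time $k$, for $k<m$, belongs to $\mathcal U$. It produces the output $K\sum_k\alpha^kg_k$ at time $m-1$. Hence
\begin{equation}\label{eq:dual}
c_\alpha^2\ \ge\ \frac{\Delta(F)^2}{\Gamma(F)^2}\ \ge\ (1-\alpha^2)\,\frac{\big(\sum_k\alpha^kg_k\big)^2}{\|D\Sigma D\|}.
\end{equation}
The product $\mathcal E\mathcal S$ is invariant under scaling of $f$. On the unit sphere it tends to infinity when a coordinate tends to zero. So it has a minimiser $f\in(0,\infty)^m$. Take $g_k=\alpha^k/f_k^2$. The vanishing of the gradient at $f$ reads $\mathcal S(f)\Sigma^{-1}f=\mathcal E(f)D^2f$, which gives
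\[
(D\Sigma D)\,Df=\frac{\mathcal S(f)}{\mathcal E(f)}\,Df .
\]
The matrix $D\Sigma D$ is symmetric with positive entries, and $Df$ is a positive vector. By the Perron--Frobenius theorem, $\|D\Sigma D\|=\mathcal S(f)/\mathcal E(f)$. Also $\sum_k\alpha^kg_k=\mathcal S(f)$. The right side of \eqref{eq:dual} therefore equals $(1-\alpha^2)\mathcal E(f)\mathcal S(f)$. Taking the supremum over $m$ and applying Lemma \ref{lem:real} with $\eta\to0$ proves (i).

(ii) Take $\varphi$ from \eqref{eq:varphi} and let $g=((\varphi-\varphi'')/\varphi)^{1/2}$. Applying \eqref{eq:parts} to $\chi_s$ gives
\[
\int_0^\infty e^{-|s-t|}g(t)^2\varphi(t)\,dt=2\varphi(s).
\]
Fix $t_1>0$, and let $\alpha=e^{-h}$, $m=\lfloor t_1/h\rfloor$ and $g_k=g(kh)$. We apply the Collatz--Wielandt bound with the positive vector $(g_k\varphi(kh))_k$. The Riemann sums converge uniformly for $s\in[0,t_1]$, so as $h\to0$,
\[
\|D\Sigma D\|\le\max_{k<m}\frac1{\varphi(kh)}\sum_{j<m}e^{-|k-j|h}g_j^2\,\varphi(jh)\le\frac{2+o(1)}h .
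\]
Moreover $1-\alpha^2=(2+o(1))h$ and $h\sum_k\alpha^kg_k\to\int_0^{t_1}e^{-t}g\,dt$. Using \eqref{eq:dual} and then letting $t_1\to\infty$, we obtain
\[
\liminf_{\alpha\to1}c_\alpha\ge\int_0^\infty e^{-t}g(t)\,dt=\int_0^1\sqrt{\frac{21(1+3s^2)}{4(7-3s^2)}}\,ds .
\]
The last integrand is a multiple of the product of $(1+3s^2)^{1/2}$ and $(7-3s^2)^{-1/2}$. These are positive, increasing and convex, so the integrand is convex and the midpoint rule gives a lower bound. Its values at $0.1$, $0.3$, $0.5$, $0.7$, $0.9$ exceed $0.880$, $0.995$, $1.212$, $1.531$, $1.985$, whose mean is $1.3206$.

(iii) Fix $\theta$ with $\theta/\pi$ irrational. For $0<r<1$ let $G_k=\sqrt{1-r^2}\,r^k(\cos k\theta,\ \sin k\theta)^T$, so that $p=1$ and $R_d=r^{|d|}\cos d\theta$. As $r\to1$, the form \eqref{eq:form} converges uniformly on $\mathcal U$ to $|\sum_ku(k)e^{\ii k\theta}|^2$. Thus
\[
\Delta(G)\to K\max_\omega\sum_k\alpha^k|\cos(k\theta+\omega)| .
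\]
On the other hand,
\[
\Gamma(G)^2\ge\|Ge_{\theta,1}\|^2\to K^2\sum_{j,k}\alpha^{j+k}\cos^2((j-k)\theta)
=\frac{K^2}2\Big(\frac1{(1-\alpha)^2}+\frac1{|1-\alpha e^{2\ii\theta}|^2}\Big).
\]
Hence
\[
\limsup_{r\to1}\frac{\Delta(G)}{\Gamma(G)}\le\sqrt2\,\max_\omega\,(1-\alpha)\sum_k\alpha^k|\cos(k\theta+\omega)| .
\]
The Fourier series of $|\cos|$ converges absolutely and has constant term $2/\pi$. For each integer $j\ne0$, the factor $(1-\alpha)/|1-\alpha e^{\ii j\theta}|$ is at most $1$ and tends to $0$ as $\alpha\to1$. So the right side tends to $2\sqrt2/\pi$. Truncating $G$ and using \eqref{eq:lip} and Lemma \ref{lem:real} transfers these ratios to positive observers. The reverse inequality is part of Theorem \ref{thm:main}. \eop

\section{Positive observers: exact sensitivity and design}\label{sec:pos}
Positivity of an observer requires $LC\ge0$, which for $p>1$ allows $L$ to have negative entries. We shall see that the sign of $L$ matters for exact computation.

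\subsection{Nonnegative gains and the single output case}

\begin{proposition}\label{prop:pos}
Suppose that $M\ge0$, $L\ge0$ and $\rho(M)<1$. Then
\[
\Gamma(\mathcal L)=\frac K{\sqrt{1-\alpha^2}}\,\big\|W^{1/2}(I-\alpha M)^{-1}L\big\|,\qquad
\Gamma(\mathcal L)\le\Delta(\mathcal L)\le c_\alpha\Gamma(\mathcal L).
\]
For every positive observer with $p=1$ and $C\ne0$, we have $\Delta(\mathcal L)=\Gamma(\mathcal L)=U$.
\end{proposition}

\textbf{Proof:} Since $G_k=M^kL\ge0$, we have $|Gu|\le G|u|$, with absolute values taken entrywise. In particular $\|Ge_{\theta,v}\|\le\|Ge_{0,|v|}\|$. So $\Gamma$ is attained at $\theta=0$, by a signal in $\mathcal U$. Together with Theorem \ref{thm:main}, this gives the displayed claims.

If $p=1$, then $C\ge0$, $C\ne0$ and $LC\ge0$ force $L\ge0$. The $R_d$ are then nonnegative scalars, as in \cite{CC}, and \eqref{eq:phi} gives $\overline\Gamma=\Gamma$. Hence $\Gamma\le\Delta\le U\le\Gamma$. \eop

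For several outputs, Proposition \ref{prop:tight}(i) shows that $\Delta$ can exceed $\Gamma$. The gap can be closed by a larger computation. Let $\mathcal R=(R_{j-k})_{0\le j,k<m}$, and define $\Lambda_m\ge0$ by the semidefinite programme
\[
\Lambda_m^2=\max\{\tr(\mathcal RX)\mid X\succeq0,\ \tr X_{kk}\le K^2\alpha^{2k}\text{ for }0\le k<m\},
\]
where the $X_{kk}$ are the $p\times p$ diagonal blocks of $X$. The next result adapts two known arguments to this setting: exactness of the relaxation for nonnegative data \cite{KK}, and Nesterov's $\pi/2$ theorem \cite{Nes}.

\begin{proposition}\label{prop:sdp}
If $\rho(M)<1$, then $\sqrt{2/\pi}\,\Lambda_m\le\Delta(\mathcal L)\le\Lambda_m/(1-\alpha^m)$ for all $m\ge1$. If also $M\ge0$ and $L\ge0$, then
\[
\Lambda_m\le\Delta(\mathcal L)\le\frac{\Lambda_m}{1-\alpha^m}.
\]
\end{proposition}

\textbf{Proof:} Let $\Delta_m\le\Delta$ be the maximum of $\|Gu\|$ over those $u\in\mathcal U$ that vanish for $k\ge m$. Taking $X=uu^T$ shows that $\Delta_m\le\Lambda_m$. The part of any $u\in\mathcal U$ from time $m$ onwards is a delayed element of $\alpha^m\mathcal U$. So $\Delta\le\Delta_m+\alpha^m\Delta$, which gives the upper bound.

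Let $X$ be optimal. If $M,L\ge0$, then $\mathcal R\ge0$. The vector $u$ formed from the square roots of the diagonal entries of $X$ is admissible, and $X\le uu^T$ entrywise. Hence $\Lambda_m\le\Delta_m$.

In general we may assume $\Lambda_m>0$. Write $\mathcal R=V^TV$ with block columns $V_k$, and $X=YY^T$ with block rows $Y_k$. Then $\|Y_k\|_F\le K\alpha^k$, and $Z=VY/\Lambda_m$ has $\|Z\|_F=1$. For a standard Gaussian vector $\xi$ and any matrix $B$, the singular value decomposition and concavity of the square root give $\mathbb E\|B\xi\|\ge\sqrt{2/\pi}\,\|B\|_F$. Also $\sum_kK\alpha^k\|V_k^Tx\|=\max_ux^TVu\le\Delta_m\|x\|$ for every $x$, where $u$ ranges over the admissible inputs. Therefore
\[
\Lambda_m=\tr(Z^TVY)\le\sum_kK\alpha^k\|V_k^TZ\|_F
\le\sqrt{\frac\pi2}\ \mathbb E\sum_kK\alpha^k\|V_k^TZ\xi\|
\le\sqrt{\frac\pi2}\,\Delta_m\,\mathbb E\|Z\xi\| ,
\]
and $\mathbb E\|Z\xi\|\le1$. \eop

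To make $\alpha^m\le\varepsilon$, the programme needs matrices of order about $p\log(1/\varepsilon)/\log(1/\alpha)$. This order is unbounded as $\alpha\to1$, whereas the dimensions in \eqref{eq:gamma} do not depend on $\alpha$. The feasible set is bounded and has an explicit interior point. So for fixed rational $\alpha$ and rational data with $M,L\ge0$, the ellipsoid method \cite{GLS} gives $\Delta$ to within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.

\subsection{Gains with negative entries}
Unless $\mathrm P=\mathrm{NP}$, the last conclusion does not extend to all positive observers.

\begin{proposition}\label{prop:hard}
Fix $K=1$ and a rational $\alpha\in(0,1)$. The following problem is NP-hard: given rational matrices $A,C,L$ of arbitrary dimensions that define a positive observer, and a rational $\varepsilon>0$ written in binary, compute $\Delta(\mathcal L)$ to within $\varepsilon$.
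\end{proposition}

\textbf{Proof:} Let $Q_0$ be the Laplacian of a simple graph on $m\ge2$ vertices, and let $\mu=\max\{\sigma^TQ_0\sigma\mid\sigma\in\{\pm1\}^m\}$. The integer $\mu$ is four times the size of a maximum cut, so it is NP-hard to compute \cite{GJS}. We have $\|Q_0\|\le m$ and $\mu\le m^2$.

Let $\Pi$ be the cyclic shift on $\mathbb R^m$, and put
\[
D=\diag(2,1,\dots,1),\qquad B=D\Pi D^{-1},\qquad Q=D^{-1}(Q_0-\alpha^2\Pi^TQ_0\Pi)D^{-1}.
\]
For an integer $\lambda\ge1$, let $\nu=8\lambda^2+2m+1$ and choose a square matrix $V$ with $V^TV=\nu I+Q-2\lambda^2B^TB\succeq I$. Consider the filter
\[
(Fu)(k)=\begin{pmatrix}\lambda\big(\alpha^{-1}u(k)+Bu(k-1)\big)\\ Vu(k)\end{pmatrix}.
\]
As $\|Fu\|^2$ is strictly convex in each $u(k)$, any maximiser over $\mathcal U$ has the form $u(k)=\alpha^kw_k$ with all $\|w_k\|=1$. For inputs of this form, the parallelogram law gives $\|Fu\|^2=b_0+J-\lambda^2\tau^2$, where $\tau\ge0$ and
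\[
b_0=\frac{\lambda^2}{\alpha^2}+\frac{2\lambda^2+\nu}{1-\alpha^2},\qquad
J=\sum_k\alpha^{2k}w_k^TQw_k,\qquad
\tau^2=\sum_k\alpha^{2k}\|w_{k+1}-Bw_k\|^2 .
\]
Put $x_k=D^{-1}w_k$. Then $\|x_k\|\le1$ and $\|x_{k+1}-\Pi x_k\|\le\alpha^{-k}\tau$. Regrouping the terms of $J$ gives
\begin{equation}\label{eq:J}
J=x_0^TQ_0x_0+\sum_k\alpha^{2k+2}\big[x_{k+1}^TQ_0x_{k+1}-(\Pi x_k)^TQ_0\Pi x_k\big]
\le x_0^TQ_0x_0+\frac{2m\tau}{1-\alpha}.
\end{equation}
For an optimal $\sigma$, the choice $x_k=\Pi^k\sigma/\sqrt{m+3}$ has $\|w_k\|=1$, $\tau=0$ and $J=\mu/(m+3)$.

Now take arbitrary unit vectors $w_k$, and let $\beta=8m\alpha^{-m}\tau$. For $k<m$ we have $\|x_k-\Pi^kx_0\|\le m\alpha^{-m}\tau$. The function $\|Dx\|^2$ is $8$-Lipschitz on the unit ball and equals $1$ at $x_k$, so $\|D\Pi^kx_0\|^2$ is within $\beta$ of $1$. In other words,
\[
\big|\,\|x_0\|^2+3s^2-1\,\big|\le\beta\qquad\text{for every entry $s$ of $x_0$.}
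\]
Summing over the entries gives $\|x_0\|^2\ge m(1-\beta)/(m+3)$. Substituting this back shows that every entry satisfies $s^2\le1/(m+3)+\beta$. A convex function on a cube is maximised at a vertex, so $x_0^TQ_0x_0\le\mu/(m+3)+\mu\beta$. By \eqref{eq:J}, $J\le\mu/(m+3)+b_1\tau$, where $b_1=8m^3\alpha^{-m}+2m/(1-\alpha)$. Consequently
\[
0\le\Delta(F)^2-b_0-\frac\mu{m+3}\le\max_\tau\,(b_1\tau-\lambda^2\tau^2)=\frac{b_1^2}{4\lambda^2}.
\]
Take $\lambda=\lceil(m+3)b_1\rceil$, which has $O(m)$ bits. Then $\mu$ is determined by polynomially many bits of $\Delta(F)$. Finally, replace $V$ by a rational approximation to a Cholesky factor, and apply the construction of Lemma \ref{lem:real} with rational $\eta$. By that lemma and \eqref{eq:lip}, polynomially many bits suffice for $V$, $\eta$ and $\varepsilon$. \eop

\subsection{Minimising the sensitivity}
Because our bounds are two-sided, they give guarantees for design. Let $\mathcal F$ be any set of gains with $\rho(A-LC)<1$; it may encode positivity or a required convergence rate. Suppose that $L_*$ minimises $\Gamma$ over $\mathcal F$. By Theorem \ref{thm:main}, the corresponding observer satisfies
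\[
\Delta(\mathcal L_*)\le\frac43\inf_{L\in\mathcal F}\Gamma(\mathcal L)\le\frac{\sqrt2\,\pi}3\inf_{L\in\mathcal F}\Delta(\mathcal L).
\]
By Proposition \ref{prop:pos}, the factor improves to $c_\alpha$ if $M,L\ge0$ throughout $\mathcal F$, and to $1$ if in addition $p=1$. The design problem in \cite{MM18} imposes the constraint $\|A-LC\|<1$, and this constraint alone can cost an unbounded factor.

\begin{example}
For $0<\eta<1$, consider
\[
A=\begin{pmatrix}1+\eta&0\\1&0\end{pmatrix},\qquad C=\begin{pmatrix}1&0\end{pmatrix}.
\]
There are positive observers with $\|A-LC\|<1$, for instance $L=(1+\eta,\,1)^T$. Each has $\|L\|>\|A\|-1>\sqrt2-1$, and so $\Delta\ge K\|L\|>(\sqrt2-1)K$. The gain $L=(2\eta,\,0)^T$ gives a slower positive observer, with $\rho(M)=1-\eta$. For this observer Proposition \ref{prop:pos} yields
\[
\Delta^2=\frac{K^2}{1-\alpha^2}\,\frac{1+(1-\eta)\alpha}{1-(1-\eta)\alpha}\,\frac{8\eta}{2-\eta},
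\]
which tends to $0$ with $\eta$.
\end{example}

\section{Conclusions and future work}
For the geometric adjacency relation, damped sinusoids determine the $l_2$ sensitivity of every convergent Luenberger observer up to the factors $2\sqrt2/\pi$ and $c_\alpha<4/3$. The first factor is optimal uniformly in $\alpha$, and the second is optimal for each $\alpha$. For positive observers, the sensitivity has a closed form when there is one output. For fixed $\alpha$, it can be computed to high accuracy in polynomial time when the gain is nonnegative, while this is NP-hard for general gains.

Two questions are left open.
\begin{itemize}
\item The observers that approach $c_\alpha$ use a growing number of outputs. What is the best upper constant for fixed $p$?
\item We have not shown that $\Gamma$ can be minimised efficiently over $L$. For which classes of positive systems can a global minimiser be found?
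\end{itemize}

\end{document}
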